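\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hf}{$(\mathsf{H}^{f})$}
\newcommand{\HF}{$(\mathsf{H}^{F})$}
\newcommand{\HC}{$(\mathsf{H}^{C})$}
\newcommand{\Hord}{$(\mathsf{H}^{C}_{\mathrm{ord}})$}
\newcommand{\HL}[1]{$(\mathsf{H}^{\mathrm{Lip}}_{#1})$}

\begin{document}

\title{A sharp log-Lipschitz Filippov theorem for obstacle-type Volterra sweeping processes with an aggregate threshold rule}
\author{Claude}
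\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how an error of size $\varepsilon$ in the observed total biomass propagates through a Volterra sweeping process in $L^2(\Omega)$ governed by a monotone harvesting rule. For the fishery model of Jourani, Narv\'aez and Vilches, the one-sided Lipschitz theory gives the rate $\sqrt{\varepsilon}$, with a constant that depends on the rule. We prove a Filippov estimate in $L^1$ with the rate $\varepsilon\log(1/\varepsilon)$. We assume that the moving sets are convex and stable under monotone truncations, as obstacle constraints are, and that the drift and the memory term are Lipschitz in both $L^1$ and $L^2$. For the obstacle of the fishery model, the constants do not depend on the rule. The rate is attained by a fishery with fixed data. Without drift and memory, the leading constant for bounded trajectories is optimal, and the worst amplification of the error over $n$ equal patches lies between $\log n$ and $\log(16n)$. The proof rests on a convex Lyapunov functional with a logarithmic penalty in the dual variable. As an application, we show that for each fixed control the problem remains well posed when the threshold depends on the past of the trajectory through a bounded measurable kernel. For general convex moving sets this is false, already in the plane.
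\end{abstract}

\section{Introduction}

Let $I=[0,T]$, let $\Omega$ be a space of finite measure and let $\HH=L^2(\Omega)$. We regard $x\in\HH$ as a biomass density, with total biomass $s_x:=\int_\Omega x$. We consider the Volterra sweeping process
\begin{equation}\label{eq:P}
\dot x(t)\in-N_{C(t)}(x(t))+f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds+F(t,x(t))\quad\text{a.e. }t\in I,
\end{equation}
with the multivalued perturbation
\begin{equation}\label{eq:F}
F(t,x):=\bigl\{-ax+B(t)u-\zeta\one\ \colon\ a\in[\underline a(t),\overline a(t)],\ u\in U(t),\ \zeta\in\gamma(s_x)\bigr\}.
\end{equation}
Here $a$ is a fishing mortality, $u$ is a management action and $\one$ is the constant function $1$. The monotone graph $\gamma$ is a harvesting rule, which may jump when the total biomass crosses a threshold. With $C(t)=\{x\colon x\geq b(t)\}$, this is the setting of the fishery model of Jourani, Narv\'aez and Vilches \cite[Section~7.2]{JNV}. If the stock is observed with an error $h$ and the dynamics is known up to an error $g$, the actual trajectory satisfies
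\begin{equation}\label{eq:Phg}
\dot y(t)\in-N_{C(t)}(y(t))+f_1(t,y(t))+\int_0^tf_2(t,s,y(s))\,ds+F(t,y(t)+h(t))+g(t)\mathbb B.
\end{equation}

The map \eqref{eq:F} is one-sided Lipschitz (OSL) with constant zero. It is deduced in \cite{JNV} that the fishery depends on its initial state in a Lipschitz way, with a constant in which the rule does not appear. The estimate for the observation error \cite[Theorem~6.1(a)]{JNV} is weaker in two respects: it is of order $\Vert h\Vert_{L^\infty(I;\HH)}^{1/2}$, and its constant grows with the maximal harvest rate. This suggests the following question: \emph{how much biomass can be misplaced when the total stock is measured with an error at most $\varepsilon$, and does the answer depend on the harvesting rule?}

Under a Lipschitz condition, Filippov's theorem \cite{Filippov} gives an estimate of order one in the inner perturbation $h$. The order $1/2$ under the OSL condition goes back to Donchev and Farkhi \cite{DF}. Order one has been recovered for several discontinuous systems in finite dimensions. Baier and Farkhi \cite{BF} obtain it under the strengthened OSL condition. That condition is imposed coordinate by coordinate, and a jump of $\gamma$ violates it as soon as there are two patches. Dupuis and Ishii \cite{DI} and Krej\v c\'i and Vladimirov \cite{KV} prove Lipschitz estimates in the uniform norm for polyhedral Skorokhod problems. Sharifnassab, Tsitsiklis and Golestani \cite{STG} do so for subgradient flows of piecewise linear convex functions. The constants in these polyhedral results depend on the system, so they give no estimate for a continuum of patches.

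A second line of work concerns the $L^1$ norm, which is the one that measures biomass. The normal cone to an obstacle constraint is completely accretive in the sense of B\'enilan and Crandall \cite{BC}, but the nonlocal term $\gamma(s_x)\one$ is not. Nevertheless, Logioti, Niethammer, R\"oger and Vel\'azquez \cite{LNRV} prove an $L^1$ contraction for an obstacle problem with conserved mass. A related inequality for one step of max--min fair allocation appears in \cite[Lemma~3]{BL}. These results do not cover an error in the total mass that is small only in the uniform norm and may oscillate arbitrarily fast. For such errors, we know of no earlier estimate for \eqref{eq:Phg} in infinite dimensions that improves on the square root.

Our main result, Theorem~\ref{thm:main}, gives the exact rate. For the fishery it reads as follows. Suppose that $f_1$ and $f_2$ are Lipschitz in $L^1$, with moduli $q_1$ and $\kappa_1$, and that $|s_{h(t)}|\leq\varepsilon$. For simplicity take $g\equiv0$ and $\overline a\equiv0$. Then every solution $y$ of \eqref{eq:Phg} is accompanied by a solution $x$ of \eqref{eq:P} with $x(0)=y(0)$ and
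\[
\Vert x(t)-y(t)\Vert_{L^1}\leq2\varepsilon\Bigl(1+\log^+\frac{4R|\Omega|^{1/2}}{\varepsilon}\Bigr)\exp\Bigl(2\int_0^t\bigl(q_1(s)+s\kappa_1(s)\bigr)\,ds\Bigr),
\]
where $R$ is an $L^2$ bound for the trajectories that does not depend on $\gamma$. The $L^1$ condition on the memory term is the only hypothesis added to those of the model in \cite{JNV}.

The paper makes three contributions.

\noindent(C1) \textit{A log-Lipschitz Filippov theorem} (Theorem~\ref{thm:main}). It holds for all convex moving sets with the order property \Hord{} of Section~\ref{sec:assumptions}, which includes one-sided and two-sided obstacles and gradient constraints. For bounded trajectories and $1<p\leq2$, the same argument gives the rate $\varepsilon^{1/p}$ in $L^p$ when $f_1$ and $f_2$ are Lipschitz in $L^p$.

\noindent(C2) \textit{Optimality} (Theorem~\ref{thm:sharp}). The logarithm occurs in a single fishery with fixed data. Over a family of fisheries with uniformly bounded data and $f_1=f_2=0$, the worst $L^1$ error is $(1+o(1))\,\varepsilon\log(1/\varepsilon)$ and the worst $L^2$ error is of order $\sqrt\varepsilon$. So the square root of \cite{JNV} is uniformly sharp in $L^2$, although it is far from sharp in $L^1$. On $n$ equal patches, the best Lipschitz constant for this family is $\log n+O(1)$.

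\noindent(C3) \textit{Applications} (Section~\ref{sec:appl}). Under the hypotheses of the $L^1$ estimate, we bound the Hausdorff distance in $L^1$ between the exact and the perturbed attainable sets. We then place memory inside the rule, so that the threshold depends on past stock levels. The modulus $\varepsilon\log(1/\varepsilon)$ satisfies Osgood's condition, which $\sqrt\varepsilon$ does not. This gives existence, uniqueness and H\"older dependence for each fixed control (Theorem~\ref{thm:memory}). Without \Hord{}, uniqueness can fail (Example~\ref{ex:nonunique}).

Let us describe the difficulty. Put $\delta=y-x$. While $|s_\delta|\leq\varepsilon$, the difference of the two harvest rates has no definite sign, and it admits no bound independent of the rule. A Lyapunov functional must therefore be insensitive, in this slab, to the addition of constants to $\delta$. It must also decrease under the normal cone, which acts pointwise. The use of a convex function that is flat in a given direction throughout a slab comes from Dupuis and Ishii \cite{DI}. We construct such a function explicitly on $L^2(\Omega)$, as a maximum over test functions that are penalized by the logarithm of their mass.

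Section~\ref{sec:prelim} recalls the tools we use, and Section~\ref{sec:lemmas} constructs the functional. Section~\ref{sec:assumptions} lists the assumptions. Section~\ref{sec:reduction} reduces \eqref{eq:Phg} to a system with a scalar observation error. The main theorem and its optimality are proved in Section~\ref{sec:main}. Section~\ref{sec:appl} contains the applications and Section~\ref{sec:concl} some open questions.

\section{Mathematical Preliminaries}\label{sec:prelim}

Throughout, $\Omega$ is a measure space with $0<|\Omega|<+\infty$ such that $\HH=L^2(\Omega)$ is separable. It may be a finite set of patches. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\HH$, $\mathbb B$ for its closed unit ball, $\Vert\cdot\Vert_p$ for the norm of $L^p(\Omega)$ and $p'$ for the exponent conjugate to $p$. We set $D:=\{(t,s)\in I^2\colon s\leq t\}$ and $\log^+:=\max\{\log,0\}$, with $\log^+0=0$. For a closed convex set $S$, the normal cone of convex analysis is $N_S(x)$, which is empty for $x\notin S$. Solutions of differential inclusions are absolutely continuous maps from $I$ into $\HH$. The class of \emph{monotone truncations} is
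\[
\mathcal T:=\{P\colon\mathbb R\to\mathbb R\ \colon\ P\text{ is nondecreasing and $1$-Lipschitz, and }P(0)=0\}.
\]

For $f\in\HH$, let $f^*$ be the nonincreasing rearrangement of $|f|$ on $]0,|\Omega|[$. The map $f\mapsto f^*$ preserves $L^p$ norms and is nonexpansive in $L^2$. For $0<\tau\leq|\Omega|$ put
\[
K(\tau,f):=\sup\Bigl\{\int_\Omega\chi|f|\ \colon\ 0\leq\chi\leq1,\ \int_\Omega\chi\leq\tau\Bigr\}=\int_0^\tau f^*(\sigma)\,d\sigma .
\]
Each $K(\tau,\cdot)$ is a norm, $K(|\Omega|,f)=\Vert f\Vert_1$, and $K(\tau,f)\leq\tau^{1/r'}\Vert f\Vert_r$ for $1\leq r\leq\infty$. Let $1\leq p\leq2$ and let $G\in L^p(0,|\Omega|)$ be nonnegative. Then
\begin{equation}\label{eq:hardy}
K(\tau,f)\leq\int_0^\tau G\ \text{ for all }\tau\in\,]0,|\Omega|]\quad\Longrightarrow\quad\Vert f\Vert_p\leq\Vert G\Vert_{L^p(0,|\Omega|)}.
\end{equation}
Indeed, Hardy's lemma gives $\int(f^*)^p\leq\int G\,(f^*)^{p-1}$, and H\"older's inequality applies. We refer to \cite{BS} for these facts.

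We use Gr\"onwall's inequality in the following form, obtained by applying the classical one to $\max_{[0,t]}\phi$. Let $\phi\geq0$ be continuous, let $\Delta\geq0$ be nondecreasing and let $q,\kappa\geq0$ be integrable. If
\[
\phi(t)\leq\Delta(t)+\int_0^t\Bigl(q(s)\phi(s)+\kappa(s)\int_0^s\phi\Bigr)ds\quad\text{for all }t\in I,
\]
then
\begin{equation}\label{eq:gronwall}
\phi(t)\leq\Delta(t)\exp\Bigl(\int_0^t\bigl(q(s)+s\kappa(s)\bigr)ds\Bigr)\quad\text{for all }t\in I.
\end{equation}

Existence of solutions will come from the following special case of \cite[Theorem~7]{JNVexist}.

\begin{proposition}\label{prop:exist}
Let $C\colon I\rightrightarrows\HH$ have nonempty closed convex values and be $L_C$-Lipschitz for the Hausdorff distance. Let $f_1$ and $f_2$ be measurable in the time variables and Lipschitz in the state, with moduli that are integrable functions of $t$. Suppose that $\Vert f_i(\cdot,x)\Vert_2\leq a_i(\cdot)(1+\Vert x\Vert_2)$, with $a_1\in L^1(I)$ and $a_2\in L^1(D)$. Let $G\colon I\times\HH\rightrightarrows\HH$ have nonempty closed convex values in a fixed compact set $S$. Suppose that $t\rightrightarrows\operatorname{gph}G(t,\cdot)$ is measurable and that its values are closed for the strong$\times$weak topology. Then, for each $x_0\in C(0)$, the inclusion \eqref{eq:P} with $G$ in place of $F$ has a solution with $x(0)=x_0$. Its norm is bounded in terms of upper bounds for $\Vert x_0\Vert_2$, $L_C$, $a_1$, $a_2$ and $\max_{S}\Vert\cdot\Vert_2$ only.
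\end{proposition}

\section{Preliminary Lemmas}\label{sec:lemmas}

The next definition records all that we shall use about the difference of two trajectories.

\begin{definition}\label{def:diss}
Let $\varepsilon>0$ and $w\in L^1(I;\HH)$. An absolutely continuous curve $\delta\colon I\to\HH$ is \emph{$\varepsilon$-dissipative with forcing $w$} if, for a.e.\ $t\in I$, there are $\nu\in\HH$ and $z\in\mathbb R$ such that
\[
\dot\delta(t)=-\nu-z\one+w(t)
\]
and
\begin{enumerate}[label=(\roman*)]
\item $\langle\nu,P(\delta(t))\rangle\geq0$ for every $P\in\mathcal T$;
\item $z\,s_{\delta(t)}\geq0$ if $|s_{\delta(t)}|>\varepsilon$.
\end{enumerate}
\end{definition}

No bound is imposed on $\nu$ or $z$. This is why the estimates below do not involve the size of the rule.

\subsection{A Lyapunov functional}

Fix $\varepsilon>0$ and $0<\alpha\leq\tau\leq|\Omega|$. For $\varphi\in\HH$ put $V(\varphi):=2\max\{\int\varphi^+,\int\varphi^-\}$, and let
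\[
\mathcal Q:=\bigl\{(\varphi,\lambda)\in\HH\times[0,1]\ \colon\ \lambda-1\leq\varphi\leq\lambda,\ V(\varphi)\leq\tau\bigr\}.
\]
For $\delta\in\HH$ define
\begin{equation}\label{eq:Phi}
\Phi(\delta):=\max_{(\varphi,\lambda)\in\mathcal Q}\Bigl\{\langle\varphi,\delta\rangle-\frac\varepsilon2\log^+\frac{V(\varphi)}{\alpha}-\varepsilon\Bigl(\lambda-\frac12\Bigr)^2\Bigr\}.
\end{equation}
The function $V$ is convex and continuous, hence weakly lower semicontinuous. So $\mathcal Q$ is weakly compact, the expression in braces is weakly upper semicontinuous, and the maximum is attained.

\begin{lemma}\label{lem:bounds}
The function $\Phi$ is convex and Lipschitz on $\HH$. Moreover, for all $\delta\in\HH$,
\begin{equation}\label{eq:Phibounds}
\Phi(\delta)\leq K(\tau,\delta),\qquad K(\sigma,\delta)\leq2\Phi(\delta)+\varepsilon\log\frac\sigma\alpha\quad\text{for all }\sigma\in[\alpha,\tau].
\end{equation}
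\end{lemma}

\begin{proof}
If $(\varphi,\lambda)\in\mathcal Q$, then $|\varphi|\leq1$ and $\int|\varphi|\leq V(\varphi)$. Consequently, for $\sigma\in\,]0,\tau]$,
\begin{equation}\label{eq:test}
\langle\varphi,f\rangle\leq K(\sigma,f)\quad\text{for all }f\in\HH,\ \text{ provided that }V(\varphi)\leq\sigma.
\end{equation}
Taking $\sigma=\tau$ gives the first inequality in \eqref{eq:Phibounds}. It also shows that $\Phi$ is a maximum of affine functions with a common Lipschitz constant.

For the second inequality, let $0\leq\chi\leq1$ with $\int\chi\leq\sigma$. The function $\varphi=\frac12\chi\operatorname{sign}\delta$ satisfies $V(\varphi)\leq\sigma$, so $(\varphi,\frac12)\in\mathcal Q$. Hence $\Phi(\delta)\geq\frac12\int\chi|\delta|-\frac\varepsilon2\log(\sigma/\alpha)$, and we take the supremum over $\chi$.
\end{proof}

The following lemma shows that $\Phi$ is compatible with both conditions of Definition~\ref{def:diss}.

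\begin{lemma}\label{lem:max}
Let $\delta\in\HH$ satisfy $\Phi(\delta)>K(\alpha,\delta)$. Then \eqref{eq:Phi} has a maximizer $(\varphi,\lambda)$ with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\nu\in\HH$ and $\langle\nu,P(\delta)\rangle\geq0$ for all $P\in\mathcal T$, then $\langle\nu,\varphi\rangle\geq0$.
\item If $\int\varphi>0$, then $s_\delta\geq\varepsilon$. If $\int\varphi<0$, then $s_\delta\leq-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (a maximizer that is monotone in $\delta$).} Let $(\varphi_0,\lambda)$ be any maximizer. We rearrange its positive part by the bathtub principle. If $\varphi_0^+=0$, put $\chi_+:=0$. Otherwise put
\[
\chi_+:=\lambda\bigl(\one_{\{\delta>\varrho\}}+c\,\one_{\{\delta=\varrho\}}\bigr),
\]
where $\varrho$ and $c$ are chosen as follows. If $\lambda|\{\delta>0\}|\leq\int\varphi_0^+$, take $\varrho=c=0$. If not, there is $\varrho>0$ with $\lambda|\{\delta>\varrho\}|\leq\int\varphi_0^+\leq\lambda|\{\delta\geq\varrho\}|$, and we take $c\in[0,1]$ such that $\int\chi_+=\int\varphi_0^+$. In both cases $(\chi_+-\varphi_0^+)(\delta-\varrho)\geq0$ pointwise and $\varrho\int(\chi_+-\varphi_0^+)=0$. Therefore
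\[
\langle\chi_+,\delta\rangle\geq\langle\varphi_0^+,\delta\rangle,\qquad\int\chi_+\leq\int\varphi_0^+.
\]
Define $\chi_-$ in the same way, with $(\varphi_0^-,1-\lambda,-\delta)$ in place of $(\varphi_0^+,\lambda,\delta)$, and put $\varphi:=\chi_+-\chi_-$. Then $\lambda-1\leq\varphi\leq\lambda$, $V(\varphi)\leq V(\varphi_0)$ and $\langle\varphi,\delta\rangle\geq\langle\varphi_0,\delta\rangle$. So $(\varphi,\lambda)$ is again a maximizer.

Unless it was set equal to zero, $\chi_+$ is the pointwise limit of $\lambda\min\{1,(c+k(\delta-\varrho))^+\}$ as $k\to\infty$. For large $k$, this function is a positive multiple of $P(\delta)$ for some $P\in\mathcal T$. The same holds for $-\chi_-$. Assertion (i) follows by dominated convergence.

\textbf{Step 2 (shifting by a constant).} We have $V(\varphi)>\alpha$, since otherwise \eqref{eq:test} would give $\Phi(\delta)\leq\langle\varphi,\delta\rangle\leq K(\alpha,\delta)$. Suppose that $\int\varphi>0$. Then $\lambda>0$ and $V(\varphi)=2\int\varphi^+>2\int\varphi^-$. Let $0<\theta<\lambda$. Since $\varphi\leq\lambda$,
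\[
(\varphi-\theta)^+\leq\Bigl(1-\frac\theta\lambda\Bigr)\varphi^+,\qquad(\varphi-\theta)^-\leq\varphi^-+\theta.
\]
For all small $\theta$ it follows that $V(\varphi-\theta)\leq(1-\theta/\lambda)V(\varphi)$, and the right-hand side still exceeds $\alpha$. Hence $(\varphi-\theta,\lambda-\theta)\in\mathcal Q$ and
\[
\log^+\frac{V(\varphi-\theta)}{\alpha}\leq\log\frac{V(\varphi)}{\alpha}+\log\Bigl(1-\frac\theta\lambda\Bigr)\leq\log^+\frac{V(\varphi)}{\alpha}-\frac\theta\lambda.
\]
Comparing the values of the two pairs in \eqref{eq:Phi}, we obtain
\[
0\geq-\theta s_\delta+\frac{\varepsilon\theta}{2\lambda}+\varepsilon\theta(2\lambda-1)-\varepsilon\theta^2.
\]
We divide by $\theta$ and let $\theta\downarrow0$. This gives
\[
s_\delta\geq\varepsilon\Bigl(\frac1{2\lambda}+2\lambda-1\Bigr)\geq\varepsilon.
\]
The case $\int\varphi<0$ follows from the symmetry $(\varphi,\lambda,\delta)\mapsto(-\varphi,1-\lambda,-\delta)$.
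\end{proof}

\subsection{A rearrangement estimate}

\begin{proposition}\label{prop:key}
Let $\delta$ be $\varepsilon$-dissipative with forcing $w$. Then, for all $0<\alpha\leq\tau\leq|\Omega|$ and $t\in I$,
\begin{equation}\label{eq:key}
K(\tau,\delta(t))\leq2K(\tau,\delta(0))+2\int_0^tK(\tau,w(s))\,ds+2\max_{s\in I}K(\alpha,\delta(s))+\varepsilon\log\frac\tau\alpha.
\end{equation}
If $\Omega$ is a finite set whose points have measure at least $m_0>0$, then
\begin{equation}\label{eq:keyfinite}
\Vert\delta(t)\Vert_1\leq2\Vert\delta(0)\Vert_1+2\int_0^t\Vert w(s)\Vert_1\,ds+\varepsilon\log\frac{16|\Omega|}{m_0}.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to prove both inequalities with $\varepsilon$ replaced by any larger number. We may therefore assume that condition (ii) of Definition~\ref{def:diss} holds whenever $|s_{\delta(t)}|\geq\varepsilon$.

The function $\beta:=\Phi\circ\delta$ is absolutely continuous. Let $t\in\,]0,T[$ be a point at which $\beta$ and $\delta$ are differentiable, the decomposition of Definition~\ref{def:diss} holds, and $\beta(t)>K(\alpha,\delta(t))$. Let $(\varphi,\lambda)$ be given by Lemma~\ref{lem:max} for $\delta(t)$. By \eqref{eq:Phi}, the function $s\mapsto\beta(s)-\langle\varphi,\delta(s)\rangle$ attains its minimum at $t$. Hence
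\[
\dot\beta(t)=\langle\varphi,\dot\delta(t)\rangle=-\langle\nu,\varphi\rangle-z\int_\Omega\varphi+\langle\varphi,w(t)\rangle\leq K(\tau,w(t)),
\]
where we used both parts of Lemma~\ref{lem:max} and then \eqref{eq:test}.

Now let $c_0\geq0$ be any constant such that $\beta(t)>c_0$ implies $\beta(t)>K(\alpha,\delta(t))$. Then the derivative of $(\beta-c_0)^+$ is at most $K(\tau,w)$ almost everywhere. Since $\beta(0)\leq K(\tau,\delta(0))$, we get
\[
\beta(t)\leq c_0+K(\tau,\delta(0))+\int_0^tK(\tau,w(s))\,ds.
\]
By \eqref{eq:Phibounds},
\begin{equation}\label{eq:c0}
K(\tau,\delta(t))\leq2K(\tau,\delta(0))+2\int_0^tK(\tau,w(s))\,ds+2c_0+\varepsilon\log\frac\tau\alpha.
\end{equation}
The choice $c_0=\max_IK(\alpha,\delta(\cdot))$ gives \eqref{eq:key}.

If $\Omega$ is finite, take $\alpha=m_0/4$ and $\tau=|\Omega|$. For $\sigma\leq m_0$ one has $K(\sigma,f)=\sigma\Vert f\Vert_\infty$. Thus \eqref{eq:Phibounds} with $\sigma=m_0$ yields
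\[
K(\alpha,\delta(t))=\tfrac14K(m_0,\delta(t))\leq\tfrac12\beta(t)+\tfrac\varepsilon2\log2.
\]
So $c_0=\varepsilon\log2$ is allowed in \eqref{eq:c0}, which proves \eqref{eq:keyfinite}.
\end{proof}

\begin{corollary}\label{cor:Lp}
Let $\delta$ be $\varepsilon$-dissipative with forcing $w$, and let $M>0$. Then
\begin{equation}\label{eq:Lp}
\Vert\delta(t)\Vert_p\leq2\Vert\delta(0)\Vert_p+2\int_0^t\Vert w(s)\Vert_p\,ds+\omega\quad\text{for all }t\in I
\end{equation}
in each of the following cases:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $p=1$, $\Vert\delta\Vert_r\leq M$ on $I$ for some $r\in\,]1,\infty]$, and $\omega=r'\varepsilon\bigl(1+\log^+(2M|\Omega|^{1/r'}/\varepsilon)\bigr)$;
\item $1<p\leq2$, $\Vert\delta\Vert_\infty\leq M$ on $I$, and $\omega=(p'\varepsilon)^{1/p}(2M)^{1/p'}$;
\item $p=1$, $\Omega$ is a finite set whose points have measure at least $m_0>0$, and $\omega=\varepsilon\log(16|\Omega|/m_0)$.
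\end{enumerate}
\end{corollary}

\begin{proof}
Case (c) is \eqref{eq:keyfinite}. We treat (a) and (b) together, with $r=\infty$ in (b). Put
\[
\alpha:=\Bigl(\frac{\varepsilon}{2M}\Bigr)^{r'},\qquad\psi(\sigma):=\min\Bigl\{2M\sigma^{-1/r},\frac\varepsilon\sigma\Bigr\}.
\]
Then $\int_0^\tau\psi=2r'M\tau^{1/r'}$ for $\tau\leq\alpha$, and $\int_0^\tau\psi=r'\varepsilon+\varepsilon\log(\tau/\alpha)$ for $\tau\geq\alpha$. We claim that
\[
K(\tau,\delta(t))\leq\int_0^\tau G\quad\text{for all }\tau\in\,]0,|\Omega|],\qquad\text{where }G:=2\delta(0)^*+2\int_0^tw(s)^*\,ds+\psi.
\]
For $\tau\leq\alpha$ this follows from $K(\tau,\delta(t))\leq M\tau^{1/r'}$. For $\tau>\alpha$ it follows from \eqref{eq:key}, because $2K(\alpha,\delta(s))\leq2M\alpha^{1/r'}=\varepsilon$.

By \eqref{eq:hardy} and Minkowski's inequality, \eqref{eq:Lp} holds with $\Vert\psi\Vert_{L^p(0,|\Omega|)}$ in place of $\omega$. For $p=1$ this norm is at most $r'\varepsilon+\varepsilon\log^+(|\Omega|/\alpha)$, which is the value in (a). For $p>1$ and $r=\infty$, its $p$-th power is at most $(2M)^p\alpha+\varepsilon^p\alpha^{1-p}/(p-1)=p'\varepsilon(2M)^{p-1}$.
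\end{proof}

\section{Technical Assumptions}\label{sec:assumptions}

For $p\in[1,2]$, consider the following condition on $f_1\colon I\times\HH\to\HH$ and $f_2\colon D\times\HH\to\HH$.

\begin{enumerate}[leftmargin=4em]
\item[\HL{p}] There are $q_p,\kappa_p\in L^1(I;\mathbb R_+)$ such that, for all $(t,s)\in D$ and $x,y\in\HH$,
\begin{align*}
\Vert f_1(t,x)-f_1(t,y)\Vert_p&\leq q_p(t)\Vert x-y\Vert_p,\\
\Vert f_2(t,s,x)-f_2(t,s,y)\Vert_p&\leq\kappa_p(t)\Vert x-y\Vert_p.
\end{align*}
\end{enumerate}
When it holds, we write
\[
E_p(t):=\exp\Bigl(2\int_0^t\bigl(q_p(s)+s\kappa_p(s)\bigr)ds\Bigr).
\]
The next four conditions are our \emph{standing assumptions}.

\begin{enumerate}[leftmargin=4em]
\item[\Hf] The maps $f_1$ and $f_2$ are measurable in the time variables and satisfy \HL{2}. The functions $f_1(\cdot,0)$ and $f_2(\cdot,\cdot,0)$ are integrable on $I$ and on $D$, respectively.

\item[\HF] The map $F$ is given by \eqref{eq:F}, with integrable $0\leq\underline a\leq\overline a$. The map $U\colon I\rightrightarrows\mathbb R^m$ is measurable with nonempty compact convex values, $B\colon I\to\mathcal L(\mathbb R^m,\HH)$ is strongly measurable, and $d_U(t):=\Vert B(t)\Vert\max_{u\in U(t)}|u|$ is integrable. The graph $\gamma\colon\mathbb R\rightrightarrows\mathbb R$ is maximal monotone, with nonempty values in a bounded interval $[0,\overline\zeta]$.

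\item[\HC] The sets $C(t)\subset\HH$ are nonempty, closed and convex, and $C$ is $L_C$-Lipschitz for the Hausdorff distance.

\item[\Hord] For all $t\in I$, $x,y\in C(t)$ and $P\in\mathcal T$, one has $x-P(x-y)\in C(t)$.
\end{enumerate}

\begin{remark}\label{rem:ord}
Condition \Hord{} is the usual criterion for complete accretivity \cite{BC}, applied to the indicator function of $C(t)$. It implies that
\begin{equation}\label{eq:accretive}
\langle\nu_x-\nu_y,P(x-y)\rangle\geq0\quad\text{for all }\nu_x\in N_{C(t)}(x),\ \nu_y\in N_{C(t)}(y),\ P\in\mathcal T.
\end{equation}
Indeed, $-P(-\,\cdot)$ also lies in $\mathcal T$, so both $x-P(x-y)$ and $y+P(x-y)$ belong to $C(t)$. We test $\nu_x$ with the first point and $\nu_y$ with the second, and add.
\end{remark}

\begin{example}
At each location, $x-P(x-y)$ lies between $x$ and $y$. So \Hord{} holds for the obstacle constraints $\{x\geq b(t)\}$ and $\{b(t)\leq x\leq\overline b(t)\}$. Likewise, the increment of $x-P(x-y)$ between two locations is a convex combination of the increments of $x$ and $y$. So \Hord{} holds for the set of $1$-Lipschitz functions on a domain, and for the cone of nondecreasing functions on an interval. The property is preserved by translations and intersections.
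\end{example}

\begin{example}\label{ex:fishery}
In the fishery of \cite[Section~7.2]{JNV}, the moving set is
\begin{equation}\label{eq:obstacle}
C(t)=\{x\in\HH\colon x\geq b(t)\},\quad\text{with }b\colon I\to\HH\text{ nonnegative and $L_C$-Lipschitz},
\end{equation}
and the standing assumptions hold. There $f_1$ acts pointwise through $q(t)$-Lipschitz functions, so one can take $q_p=q$ for every $p$. The memory term $f_2(t,s,\cdot)$ is an integral operator with a Hilbert--Schmidt kernel $k(t,s,\xi,\xi')$. Condition \HL{1} holds if, in addition,
\[
\operatorname*{ess\,sup}_{\xi'\in\Omega}\int_\Omega|k(t,s,\xi,\xi')|\,d\xi\leq\kappa_1(t).
\]
This means that a unit of biomass has a bounded total delayed effect, wherever it is located. Every bounded kernel has this property.
\end{example}

\section{Reduction to a Scalar Observation Error}\label{sec:reduction}

A \emph{control} is a measurable pair $(a,u)$ with $a(t)\in[\underline a(t),\overline a(t)]$ and $u(t)\in U(t)$ for a.e.\ $t$. Given a control, a scalar error $e\in L^\infty(I)$ and a forcing $v\in L^1(I;\HH)$, we consider
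\begin{equation}\label{eq:S}
\begin{aligned}
\dot x(t)\in{}&-N_{C(t)}(x(t))+f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds\\
&-a(t)x(t)+B(t)u(t)-\gamma\bigl(s_{x(t)}+e(t)\bigr)\one+v(t)\quad\text{a.e. }t\in I.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:reduction}
Under the standing assumptions, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $h\in L^\infty(I;\HH)$ and $g\in L^1(I;\mathbb R_+)$. A curve solves \eqref{eq:Phg} if and only if it solves \eqref{eq:S} with $e=s_h$ and $v=-ah+gj$, for some control $(a,u)$ and some measurable $j\colon I\to\mathbb B$.
\item For every control, every $e$ and $v$, and every $x_0\in C(0)$, the inclusion \eqref{eq:S} has exactly one solution with $x(0)=x_0$.
\item Given $r_0>0$ and $\overline v\in L^1(I;\mathbb R_+)$, there is $R>0$ such that $\Vert x\Vert_2\leq R$ on $I$ for all solutions of \eqref{eq:S} with $\Vert x(0)\Vert_2\leq r_0$ and $\Vert v\Vert_2\leq\overline v$, whatever the control and $e$. If $C$ has the form \eqref{eq:obstacle}, then $R$ can be chosen independently of $\gamma$ and $\overline\zeta$.
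\end{enumerate}
\end{lemma}

\begin{proof}
(i) Sufficiency is clear. Conversely, let $y$ solve \eqref{eq:Phg}. For $y(t)\in C(t)$, the relation $\nu\in N_{C(t)}(y(t))$ is equivalent to $\operatorname{dist}(y(t)+\nu,C(t))=\Vert\nu\Vert_2$. So the set of $(t,a,u,\zeta,j)$ that realize the inclusion at time $t$ is product measurable, and almost all its sections are nonempty. The measurable selection theorem \cite[Theorem~III.22]{CV} provides the control and $j$.

(ii) We absorb $-ax+Bu+v$ into $f_1$ and apply Proposition~\ref{prop:exist} to $G(t,x):=-\gamma(s_x+e(t))\one$. The values of $G$ are closed convex subsets of the segment $-[0,\overline\zeta]\one$. The graph of $G(t,\cdot)$ is the translate of a fixed strong$\times$weak closed set by $(-e(t)\one/|\Omega|,0)$, so it depends measurably on $t$. This gives existence. If $\delta$ is the difference of two solutions with the same initial point, monotonicity of $N_{C(t)}$ and of $\gamma$ yields
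\[
\tfrac12\tfrac{d}{dt}\Vert\delta\Vert_2^2\leq\Vert\delta\Vert_2\Bigl(q_2\Vert\delta\Vert_2+\kappa_2\int_0^t\Vert\delta\Vert_2\Bigr).
\]
Hence $\delta\equiv0$ by \eqref{eq:gronwall}.

(iii) The first assertion follows from the bound in Proposition~\ref{prop:exist}. Suppose that \eqref{eq:obstacle} holds and put $X:=x-b\geq0$. Since $x\pm X\in C(t)$, every $\nu\in N_{C(t)}(x)$ is orthogonal to $X$. Moreover $\langle ax+\zeta\one,X\rangle\geq0$ for $a,\zeta\geq0$. Therefore
\[
\tfrac12\tfrac{d}{dt}\Vert X\Vert_2^2\leq\Vert X\Vert_2\Bigl(L_C+d_U+\overline v+\Vert f_1(t,x(t))\Vert_2+\int_0^t\Vert f_2(t,s,x(s))\Vert_2\,ds\Bigr).
\]
Together with \Hf{} and \eqref{eq:gronwall}, this bounds $\Vert x\Vert_2\leq\Vert X\Vert_2+\Vert b\Vert_2$ without any reference to $\gamma$.
\end{proof}

\begin{proposition}\label{prop:compare}
Suppose that the standing assumptions and \HL{p} hold. For $i=1,2$, let $x_i$ solve \eqref{eq:S} with data $(e_i,v_i)$ and with the same control. Let $\varepsilon>0$ satisfy $|e_1-e_2|\leq\varepsilon$ a.e., and put $\delta:=x_1-x_2$. Then, in each of the cases \textnormal{(a)--(c)} of Corollary~\ref{cor:Lp},
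\[
\Vert\delta(t)\Vert_p\leq E_p(t)\Bigl(2\Vert\delta(0)\Vert_p+2\int_0^t\Vert v_1-v_2\Vert_p\,ds+\omega\Bigr)\quad\text{for all }t\in I.
\]
\end{proposition}

\begin{proof}
For a.e.\ $t$, let $\nu_i\in N_{C(t)}(x_i(t))$ and $\zeta_i\in\gamma(s_{x_i(t)}+e_i(t))$ realize the two inclusions. Then $\dot\delta(t)=-\nu-z\one+w(t)$, where $\nu:=\nu_1-\nu_2+a(t)\delta(t)$, $z:=\zeta_1-\zeta_2$ and
\[
w(t):=f_1(t,x_1(t))-f_1(t,x_2(t))+\int_0^t\bigl(f_2(t,s,x_1(s))-f_2(t,s,x_2(s))\bigr)ds+v_1(t)-v_2(t).
\]
By \Hf{}, $w\in L^1(I;\HH)$. Condition (i) of Definition~\ref{def:diss} follows from \eqref{eq:accretive} and from $\delta P(\delta)\geq0$. If $s_{\delta(t)}>\varepsilon$, then $s_{x_1(t)}+e_1(t)>s_{x_2(t)}+e_2(t)$, so $z\geq0$. In the same way, $z\leq0$ if $s_{\delta(t)}<-\varepsilon$. Thus $\delta$ is $\varepsilon$-dissipative with forcing $w$. It remains to insert
\[
\Vert w(t)\Vert_p\leq q_p(t)\Vert\delta(t)\Vert_p+\kappa_p(t)\int_0^t\Vert\delta(s)\Vert_p\,ds+\Vert v_1(t)-v_2(t)\Vert_p
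\]
into \eqref{eq:Lp} and to apply \eqref{eq:gronwall}.
\end{proof}

\section{Filippov's Theorem with a Log-Lipschitz Modulus}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that the standing assumptions hold. Let $h\in L^\infty(I;\HH)$ and $g\in L^1(I;\mathbb R_+)$, let $\varepsilon>0$ satisfy $|s_{h(t)}|\leq\varepsilon$ for a.e.\ $t$, and let $y$ solve \eqref{eq:Phg}. For $x_0\in C(0)$ and $p\in[1,2]$, put
\[
\Delta_p(t):=2\Vert x_0-y(0)\Vert_p+2\int_0^t\bigl(\overline a(s)\Vert h(s)\Vert_p+|\Omega|^{\frac1p-\frac12}g(s)\bigr)ds.
\]
Then \eqref{eq:P} has a solution $x$ with $x(0)=x_0$ that satisfies the following estimates for all $t\in I$ and $M>0$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If \HL{1} holds and $\Vert x-y\Vert_r\leq M$ on $I$ for some $r\in\,]1,\infty]$, then
\[
\Vert x(t)-y(t)\Vert_1\leq E_1(t)\Bigl[\Delta_1(t)+r'\varepsilon\Bigl(1+\log^+\frac{2M|\Omega|^{1/r'}}{\varepsilon}\Bigr)\Bigr].
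\]
One can always take $r=2$ and $M=2R$, with $R$ given by Lemma~\ref{lem:reduction}\textnormal{(iii)}. For the obstacle \eqref{eq:obstacle}, the resulting estimate does not depend on $\gamma$.
\item If $1<p\leq2$, \HL{p} holds and $\Vert x-y\Vert_\infty\leq M$ on $I$, then
\[
\Vert x(t)-y(t)\Vert_p\leq E_p(t)\bigl[\Delta_p(t)+(p'\varepsilon)^{1/p}(2M)^{1/p'}\bigr].
\]
\item If \HL{1} holds and $\Omega$ is a finite set whose points have measure at least $m_0>0$, then
\[
\Vert x(t)-y(t)\Vert_1\leq E_1(t)\Bigl[\Delta_1(t)+\varepsilon\log\frac{16|\Omega|}{m_0}\Bigr].
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $C(t)\subset\{0\leq x\leq M\}$, as happens when there is a carrying capacity, the $L^\infty$ bound in (a) and (b) is automatic. For $p=2$, the last term in (b) is then $2\sqrt{M\varepsilon}$. This is the rate of \cite[Theorem~6.1(a)]{JNV}, now with a constant that does not depend on the rule.
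\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction}(i), $y$ solves \eqref{eq:S} for some control $(a,u)$, with $e=s_h$ and $v=-ah+gj$. Let $x$ be the solution of \eqref{eq:S} with the same control, $e\equiv0$, $v\equiv0$ and $x(0)=x_0$. Then $x$ solves \eqref{eq:P}. H\"older's inequality gives $\Vert v\Vert_p\leq\overline a\Vert h\Vert_p+|\Omega|^{1/p-1/2}g$, so the three estimates follow from Proposition~\ref{prop:compare}. For the last two assertions of (a), apply Lemma~\ref{lem:reduction}(iii) with $r_0\geq\max\{\Vert x_0\Vert_2,\Vert y(0)\Vert_2\}$ and $\overline v=\overline a\Vert h\Vert_2+g$.
\end{proof}

\subsection{Optimality of the estimates}\label{subsec:sharp}

All our examples belong to one family of fisheries, in which the locations leave the obstacle one after another. A harvesting error affects only the locations that have already left, so its oscillations in time are recorded as oscillations in space.

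Let $T=|\Omega|=1$, $f_1=f_2=0$, $\overline a\equiv0$ and $U\equiv\{1\}\subset\mathbb R$. Let $\gamma$ be the threshold rule that equals $\{0\}$ below $1$, $[0,2]$ at $1$ and $\{2\}$ above $1$. Given a measurable \emph{release time} $\pi\colon\Omega\to[0,1]$, put $\Omega_t:=\{\pi<t\}$ and
\begin{equation}\label{eq:family}
X(t):=(t-\pi)^+,\qquad b(t):=(1-s_{X(t)})\one,\qquad B(t)u:=u\bigl(2\cdot\one_{\Omega_t}-|\Omega_t|\one\bigr).
\end{equation}
Let $C$ be given by \eqref{eq:obstacle}. The data are bounded independently of $\pi$: we have $0\leq b\leq1$, $L_C=1$, $d_U\leq2$ and $\overline\zeta=2$.

\begin{lemma}\label{lem:family}
The curve $x:=b+X$ is the only solution of \eqref{eq:P} with $x(0)=\one$. Let $Z\colon[0,1]\to\mathbb R$ be $1$-Lipschitz with $Z(1)=0$, and put
\[
\delta(t):=Z(\min\{t,\pi\})-Z(t)\one,\qquad e(t):=-s_{\delta(t)}=\int_0^t|\Omega_s|\dot Z(s)\,ds.
\]
Then $y:=x+\delta$ solves \eqref{eq:Phg} with $y(0)=\one$, $h=e\one$ and $g\equiv0$. Moreover, $\Vert x-y\Vert_\infty\leq1$ on $I$ and $y(1)-x(1)=Z\circ\pi$.
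\end{lemma}

\begin{proof}
We have $|\delta(t)|\leq X(t)\leq1$. So $y(t)\geq b(t)$, with equality outside $\Omega_t$. Since $s_{y+h}=s_x=1$, the number $\zeta:=1+\dot Z(t)\in[0,2]$ belongs to $\gamma(s_{y(t)+h(t)})$. Also $\nu:=-\zeta\one_{\Omega\setminus\Omega_t}$ belongs to $N_{C(t)}(y(t))$. From $\dot X=\one_{\Omega_t}$ and $\dot\delta=-\dot Z\one_{\Omega_t}$ we obtain
\[
\dot y=(1-\dot Z)\one_{\Omega_t}-|\Omega_t|\one=-\nu+\bigl(2\cdot\one_{\Omega_t}-|\Omega_t|\one\bigr)-\zeta\one.
\]
Thus $y$ solves \eqref{eq:Phg}. The choice $Z\equiv0$ shows that $x$ solves \eqref{eq:P}. There is only one control, so $x$ is unique by Lemma~\ref{lem:reduction}.
\end{proof}

In this family $E_p\equiv1$ and $\Delta_p\equiv0$. If $|e|\leq\varepsilon\leq1$, Theorem~\ref{thm:main} with $M=1$ bounds the error by $\varepsilon(1+\log(2/\varepsilon))$ in $L^1$ and by $2^{1/p'}(p'\varepsilon)^{1/p}$ in $L^p$. On $n$ equal patches, it bounds the $L^1$ error by $\varepsilon\log(16n)$. We now prove matching lower bounds.

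\begin{theorem}\label{thm:sharp}
In each of the following situations, the function $Z$ of Lemma~\ref{lem:family} can be chosen so that $|e|\leq\varepsilon$ on $I$ and the stated bound holds.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For $\Omega=\,]0,1[$ and the fixed release time $\pi(\xi)=\xi$,
\[
\Vert x(1)-y(1)\Vert_1\geq\bigl(\tfrac12-o(1)\bigr)\,\varepsilon\log(1/\varepsilon)\quad\text{as }\varepsilon\downarrow0.
\]
\item For $\Omega=\,]0,1[$ and a suitable $\pi$ depending on $\varepsilon$,
\[
\Vert x(1)-y(1)\Vert_1\geq(1-o(1))\,\varepsilon\log(1/\varepsilon)\quad\text{as }\varepsilon\downarrow0.
\]
\item For $\Omega=\,]0,1[$, $0<\varepsilon<1$ and a suitable $\pi$ depending on $\varepsilon$, one has $\Vert x(1)-y(1)\Vert_p=\varepsilon^{1/p}$ for all $p\in[1,2]$.
\item For $n$ patches of measure $1/n$, a suitable $\pi$ and $0<\varepsilon\leq1/(2n^2)$, one has $\Vert x(1)-y(1)\Vert_1\geq\varepsilon\log n$.
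\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1 (an oscillating profile).} Fix $\theta\in\,]0,1[$. Choose a Lipschitz function $W\colon[0,1]\to[-1,1]$ with $W(0)=W(1)=0$, $\int_0^1W=0$ and $\int_0^1|W|\geq1-\theta$. Let $L_W$ be its Lipschitz constant. Given $\xi_*\in\,]0,1[$, put $\xi_k:=(1-\theta)^k$ for $k\geq0$, and let $k_*$ be the first index with $\xi_{k_*}<\xi_*$. Define a Lipschitz function $Y$ by $Y:=0$ on $[0,\xi_{k_*}]$ and
\[
Y(\xi):=\frac{\varepsilon}{(1+\theta)\xi_k}\,W\Bigl(\frac{\xi_k-\xi}{\theta\xi_k}\Bigr)\quad\text{for }\xi\in[\xi_{k+1},\xi_k],\ 0\leq k<k_*.
\]
The $k$-th block has length $\theta\xi_k$, and $Y$ has zero integral over it. Hence
\begin{equation}\label{eq:Ysmall}
\Bigl|\xi Y(\xi)-\int_0^\xi Y\Bigr|\leq\frac{\varepsilon}{1+\theta}+\frac{\theta\varepsilon}{1+\theta}=\varepsilon\quad\text{for all }\xi\in[0,1].
\end{equation}
Since $-\log(1-\theta)\leq\theta/(1-\theta)$, we have $\theta k_*\geq(1-\theta)\log(1/\xi_*)$. Therefore
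\begin{equation}\label{eq:Ylarge}
\int_0^1|Y|\geq k_*\frac{\theta(1-\theta)}{1+\theta}\,\varepsilon\geq\frac{(1-\theta)^2}{1+\theta}\,\varepsilon\log\frac1{\xi_*}.
\end{equation}
Finally, $\xi_k\geq\xi_*$ for $k<k_*$, so
\begin{equation}\label{eq:Yder}
|Y'|\leq\frac{\varepsilon L_W}{\theta\xi_*^2},\qquad\int_0^1|Y'|\leq\sum_{k<k_*}\frac{\varepsilon L_W}{\xi_k}\leq\frac{\varepsilon L_W}{\theta\xi_*}.
\end{equation}

\textbf{Step 2 (proof of (i) and (ii)).} Let $\pi$ be an increasing bi-Lipschitz map of $[0,1]$ onto itself with $\pi'\geq|Y'|$ a.e. Then $Z:=Y\circ\pi^{-1}$ is $1$-Lipschitz, $Z(1)=0$ and $y(1)-x(1)=Y$. Moreover $e(\pi(\xi))=\xi Y(\xi)-\int_0^\xi Y$, so $|e|\leq\varepsilon$ by \eqref{eq:Ysmall}.

Let $\varepsilon$ be small. For (i), take $\xi_*=(\varepsilon L_W/\theta)^{1/2}$. Then $|Y'|\leq1$ by \eqref{eq:Yder}, so $\pi(\xi)=\xi$ is allowed. For (ii), take $\xi_*=2\varepsilon L_W/\theta$. Then $\int_0^1|Y'|\leq\frac12$, and we define $\pi$ by $\pi(0)=0$ and $\pi'=|Y'|+1-\int_0^1|Y'|$. In both cases the claim follows from \eqref{eq:Ylarge}, by letting first $\varepsilon\downarrow0$ and then $\theta\downarrow0$.

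\textbf{Step 3 (proof of (iii)).} Take $\pi=0$ on $]0,\varepsilon[$, $\pi=1$ elsewhere, and $Z(t)=1-t$. Then $e(t)=-\varepsilon t$ and $Z\circ\pi=\one_{]0,\varepsilon[}$.

\textbf{Step 4 (proof of (iv)).} Let $\Omega=\{1,\dots,n\}$, $t_j:=(j-1)/n$ and $\pi(j):=t_j$. Then $|\Omega_t|=j/n$ for $t\in\,]t_j,t_{j+1}]$. Let $e$ be affine on each $[t_j,t_{j+1}]$, with $e(0)=0$ and $e(t_{j+1})=(-1)^j\varepsilon$ for $1\leq j\leq n$. Define $Z$ by $Z(1)=0$ and $\dot Z=\dot e/|\Omega_t|$, so that $|\dot Z|\leq2\varepsilon n^2\leq1$. The increment $|Z(t_{j+1})-Z(t_j)|$ equals $n\varepsilon$ for $j=1$ and $2n\varepsilon/j$ for $j\geq2$. Since $Z(t_{n+1})=0$,
\[
\Vert Z\circ\pi\Vert_1=\frac1n\sum_{j=1}^n|Z(t_j)|\geq\frac1{2n}\sum_{j=1}^n|Z(t_{j+1})-Z(t_j)|=\varepsilon\Bigl(\sum_{j=1}^n\frac1j-\frac12\Bigr)\geq\varepsilon\log n.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Attainable sets}

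For $\mathcal K\subset C(0)$, let $A(t,\mathcal K)$ and $A_{h,g}(t,\mathcal K)$ be the sets of values at time $t$ of the solutions of \eqref{eq:P} and \eqref{eq:Phg}, respectively, that start in $\mathcal K$. In \cite[Remark~7.1]{JNV}, the excess of the second set over the first is estimated with the square-root rate. We obtain a two-sided estimate for the Hausdorff distance $\operatorname{Haus}_1$ associated with $\Vert\cdot\Vert_1$.

\begin{corollary}\label{cor:attainable}
Suppose that the standing assumptions and \HL{1} hold, and let $h$, $g$ and $\varepsilon$ be as in Theorem~\ref{thm:main}. Let $\mathcal K_1,\mathcal K_2\subset C(0)\cap r_0\mathbb B$ be nonempty, and let $R$ be given by Lemma~\ref{lem:reduction}\textnormal{(iii)} with $\overline v=\overline a\Vert h\Vert_2+g$. Then, for all $t\in I$,
\begin{multline*}
\operatorname{Haus}_1\bigl(A(t,\mathcal K_1),A_{h,g}(t,\mathcal K_2)\bigr)\leq2E_1(t)\Bigl[\operatorname{Haus}_1(\mathcal K_1,\mathcal K_2)\\
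+\int_0^t\bigl(\overline a\Vert h\Vert_1+|\Omega|^{1/2}g\bigr)ds+\varepsilon\Bigl(1+\log^+\frac{4R|\Omega|^{1/2}}{\varepsilon}\Bigr)\Bigr].
\end{multline*}
\end{corollary}

\begin{proof}
Given a solution of \eqref{eq:Phg} that starts in $\mathcal K_2$, apply Theorem~\ref{thm:main}(a) with $r=2$ and $M=2R$, and take the infimum over $x_0\in\mathcal K_1$. Conversely, let $x$ solve \eqref{eq:P} with control $(a,u)$ and $x(0)\in\mathcal K_1$. For $y_0\in\mathcal K_2$, let $y$ solve \eqref{eq:S} with this control, $e=s_h$, $v=-ah$ and $y(0)=y_0$. Then $y$ solves \eqref{eq:Phg}. We apply Proposition~\ref{prop:compare} and take the infimum over $y_0$.
\end{proof}

\subsection{A threshold rule with memory}

Suppose now that the reference level of the rule is revised in the light of past surveys. We describe this by an operator $\mathcal M\colon C(I;\HH)\to L^\infty(I)$ such that, for some $\ell\in L^1(I;\mathbb R_+)$ and all $x,y\in C(I;\HH)$,
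\begin{equation}\label{eq:M}
|\mathcal Mx(t)-\mathcal My(t)|\leq\int_0^t\ell(s)\Vert x(s)-y(s)\Vert_1\,ds\quad\text{for a.e. }t\in I.
\end{equation}
A typical case is $\mathcal Mx(t)=\int_0^t\int_\Omega k_0(t,s,\xi)x(s)(\xi)\,d\xi\,ds$, where $k_0$ is only bounded and measurable. For a given control, we consider
\begin{equation}\label{eq:SM}
\begin{aligned}
\dot x(t)\in{}&-N_{C(t)}(x(t))+f_1(t,x(t))+\int_0^tf_2(t,s,x(s))\,ds\\
&-a(t)x(t)+B(t)u(t)-\gamma\bigl(s_{x(t)}+\mathcal Mx(t)\bigr)\one\quad\text{a.e. }t\in I.
\end{aligned}
\end{equation}
The memory now acts inside the discontinuous term, so this problem is not of the form studied in \cite{JNV}.

\begin{theorem}\label{thm:memory}
Suppose that the standing assumptions, \HL{1} and \eqref{eq:M} hold, and fix a control. Then, for every $x_0\in C(0)$, the inclusion \eqref{eq:SM} has exactly one solution with $x(0)=x_0$. Any two solutions $x,y$ that start in $r_0\mathbb B$ satisfy
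\[
\max_{t\in I}\Vert x(t)-y(t)\Vert_1\leq8E\Lambda\Bigl(\frac{\Vert x(0)-y(0)\Vert_1}{\Lambda}\Bigr)^{\mu},\qquad\mu:=\tfrac12\exp\bigl(-4E\Vert\ell\Vert_{L^1}\bigr).
\]
Here $E:=E_1(T)$ and $\Lambda:=2R|\Omega|^{1/2}(2+\Vert\ell\Vert_{L^1})$, with $R$ given by Lemma~\ref{lem:reduction}\textnormal{(iii)} for $\overline v\equiv0$.
\end{theorem}

\begin{proof}
Put $\omega(\varepsilon):=2\varepsilon(1+\log(\Lambda/\varepsilon))$ for $0<\varepsilon\leq\Lambda$, and $\omega(0):=0$. This function is continuous and nondecreasing, and $\int_0^\Lambda d\varepsilon/\omega(\varepsilon)=+\infty$. Let $x_1,x_2$ solve \eqref{eq:S} with the given control, $v\equiv0$, errors $e_1,e_2$ and initial points in $r_0\mathbb B$. Then $\Vert x_1-x_2\Vert_1\leq2R|\Omega|^{1/2}$ on $I$. Proposition~\ref{prop:compare}, applied on $[0,t]$ with $r=2$ and $M=2R$, gives
\begin{equation}\label{eq:osg}
\Vert x_1(t)-x_2(t)\Vert_1\leq E\bigl(2\Vert x_1(0)-x_2(0)\Vert_1+\omega(\varepsilon)\bigr)
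\end{equation}
whenever $|e_1-e_2|\leq\varepsilon\leq\Lambda$ a.e.\ on $[0,t]$. The case $\varepsilon=0$ follows by continuity. The rest of the proof is the classical Osgood argument (see, e.g., \cite[Section~3.1]{BCD}).

\textbf{Step 1 (stability and uniqueness).} Let $x,y$ solve \eqref{eq:SM} and start in $r_0\mathbb B$. Choose $d>0$ with $\Vert x(0)-y(0)\Vert_1\leq d\leq2R|\Omega|^{1/2}$, and put
\[
\varepsilon(t):=d+\int_0^t\ell(s)\Vert x(s)-y(s)\Vert_1\,ds\leq\Lambda.
\]
By \eqref{eq:M}, $|\mathcal Mx-\mathcal My|\leq\varepsilon(t)$ a.e.\ on $[0,t]$. Since $2d\leq\omega(\varepsilon(t))$, inequality \eqref{eq:osg} gives
\[
\Vert x(t)-y(t)\Vert_1\leq2E\,\omega(\varepsilon(t)).
\]
So $\Theta:=1+\log(\Lambda/\varepsilon(\cdot))$ satisfies $\dot\Theta\geq-4E\ell\,\Theta$, and hence $\Theta\geq2\mu\log(\Lambda/d)$ on $I$. It follows that
\[
\omega(\varepsilon(t))=2\Lambda\,\Theta(t)\exp(1-\Theta(t))\leq4\Lambda\exp(-\Theta(t)/2)\leq4\Lambda(d/\Lambda)^\mu.
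\]
Taking the infimum over $d$ proves the estimate, and with it uniqueness.

\textbf{Step 2 (existence).} Take $r_0\geq\Vert x_0\Vert_2$. Put $x^0\equiv x_0$, and let $x^{k+1}$ be the solution of \eqref{eq:S} with $e=\mathcal Mx^k$, $v\equiv0$ and initial point $x_0$. For $k\geq1$ define
\[
\varepsilon_k(t):=\sup_{i,j\geq k}\int_0^t\ell(s)\Vert x^i(s)-x^j(s)\Vert_1\,ds\leq\Lambda.
\]
These functions are nondecreasing in $t$ and nonincreasing in $k$. By \eqref{eq:M} and \eqref{eq:osg}, $\varepsilon_{k+1}(t)\leq E\int_0^t\ell\,\omega(\varepsilon_k)\,ds$. Their limit therefore satisfies $\varepsilon_\infty(t)\leq E\int_0^t\ell\,\omega(\varepsilon_\infty)\,ds$, and it vanishes by Osgood's lemma \cite[Lemma~3.4]{BCD}. Hence $(\mathcal Mx^k)_k$ converges in $L^\infty(I)$ to some $e$.

Let $x$ solve \eqref{eq:S} with this $e$, $v\equiv0$ and $x(0)=x_0$. By \eqref{eq:osg}, $\Vert x^k-x\Vert_1\to0$ uniformly on $I$. Then \eqref{eq:M} gives $\mathcal Mx=e$, so $x$ solves \eqref{eq:SM}.
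\end{proof}

\begin{remark}
The H\"older estimate cannot be replaced by a Lipschitz estimate that is uniform over all $\mathcal M$ satisfying \eqref{eq:M} with $\ell\equiv1$. To see this, extend the fishery of Theorem~\ref{thm:sharp}(i) to the time interval $[-1,1]$, with $b=\one$ and $Bu=u\one$ on $[-1,0[$. For $0\leq\eta\leq\frac12$, the trajectory that starts at $(\frac32+\eta)\one$ equals $\bigl(1+(\eta-\frac12-t)^+\bigr)\one$ on $[-1,0]$, so it is at $\one$ at time $0$. Let $x$ be the trajectory for $\eta=0$. For small $\eta>0$ put $\varepsilon:=(\eta+\eta^2)/2$, let $e$ be the error given by Theorem~\ref{thm:sharp}(i), extended by zero to $[-1,0]$, and define
\[
\mathcal My(t):=\frac{e(t)}{\varepsilon}\int_{-1}^0\bigl(s_{y(s)}-s_{x(s)}\bigr)ds.
\]
Then $\mathcal Mx=0$, while $\mathcal My=e$ for the trajectory $y$ that starts at $(\frac32+\eta)\one$. An initial distance $\eta$ thus produces a final distance at least of order $\eta\log(1/\eta)$.
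\end{remark}

We finish by showing that convexity of the moving set is not enough for Theorems~\ref{thm:main} and~\ref{thm:memory}.

\begin{example}\label{ex:nonunique}
Let $\Omega$ consist of two points of measure $\frac12$. We use coordinates $(x_1,x_2)$ in the orthonormal basis of $\HH$ formed by $\one$ and the function with values $1$ and $-1$. Then $s_x=x_1$ and $|x_2|\leq\Vert x\Vert_1$. Let $T=1$ and
\[
C(t):=\{x\in\mathbb B\colon x_1+tx_2\leq0\}.
\]
This rotating half-disc satisfies \HC{}. Take $f_1=f_2=0$, $\overline a\equiv0$, $U\equiv\{1\}$ and $B(t)u=u\,(2,t)$. Let $\gamma$ jump from $0$ to $2$ at the origin, and let $\mathcal Mx(t)=3\int_0^tx_2(s)\,ds$.

For $|c|\leq\frac15$, the curve $x(t)=c\,(-t^3,t^2)$ lies in $C(t)$ and satisfies $x_1+tx_2=0$ and $s_x+\mathcal Mx=0$. Moreover,
\[
\dot x(t)=-(1-2c)\,(1,t)+(2,t)-(1+2c+3ct^2)\,(1,0),
\]
with $1-2c\geq0$ and $1+2c+3ct^2\in[0,2]$. All these curves solve \eqref{eq:SM} and start at $0$, so uniqueness fails. The same curves solve \eqref{eq:Phg} with $h(t)=ct^3\one$ and $g\equiv0$, whereas the only solution of \eqref{eq:P} that starts at $0$ is the zero curve. On $[0,t]$, an observation error of size $\varepsilon=|c|t^3$ therefore causes a deviation of order $\varepsilon^{2/3}$ for fixed $c\neq0$. So the $L^1$ estimates of Theorem~\ref{thm:main} fail as well.
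\end{example}

\section{Conclusions}\label{sec:concl}

For convex moving sets that are stable under monotone truncations, and for drift and memory terms that are also Lipschitz in $L^1$, an error $\varepsilon$ in the observed total biomass misplaces a biomass of order at most $\varepsilon\log(1/\varepsilon)$. This order is attained. In the fishery model the bound holds uniformly over all harvesting rules. Thus the independence of the rule, found in \cite{JNV} for perturbations of the initial state, extends to observation errors. The improved modulus is also strong enough to allow memory inside the rule.

Two questions remain open. First, our functional is adapted to a single aggregate, and we do not know the optimal modulus when regional thresholds are combined with a global one. Second, in the examples of Section~\ref{subsec:sharp} the threshold initially equals the total biomass of the obstacle. It would be useful to know whether the logarithm disappears for bounded trajectories when these two levels stay apart.

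\end{document}
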